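# Sharing an Annotator Without Tossing Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$ online learners that share an annotator, who labels one of their $K$ inputs on each round. The SHAMPO algorithm of Cohen and Crammer picks that input at random. On data separable with margin $1/U$ it makes at most $K^2U^2$ mistakes in expectation, however long it runs. We ask whether the randomization can be removed. We give a deterministic polynomial-time algorithm that, for fixed $K$, makes $O(n^{1-1/(5\sqrt U)})$ mistakes in $n$ rounds. If Learning With Errors is exponentially hard, the saving in this exponent is optimal up to a factor $O(\log^2U)$. Under the same assumption, over polynomial horizons, every efficient deterministic learner can be made to err on almost every input that is not annotated. With unlimited computation the optimal deterministic bound is logarithmic in $n$, and we show that its coefficient is asymptotically $K^2U^2/4$.

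## 1 Introduction

When one person labels data for several learning systems, some rule must decide which system gets the next label. Cohen and Crammer [7] modelled this as an online problem and proposed SHAMPO, which samples a task with a preference for small prediction margins. A parameter $b$ controls the amount of randomness. As $b\to0$ the rule becomes deterministic and the mistake bound becomes infinite. Yet with plain Perceptron updates, this deterministic limit beats the randomized rule on all eight of their data collections. Deterministic rules are also easier to reproduce and audit. Is the coin only a device of the analysis, or does sharing an annotator require it?

We show that the answer depends on computation. For $n$ rounds of data separable with margin $1/U$, the picture is as follows.

| Learner | Worst-case number of mistakes |
|---|---|
| Randomized, polynomial time [7] | at most $K^2U^2$ in expectation |
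| Deterministic, unlimited time (Thm. 5) | about $\frac14K^2U^2\ln n$ |
| Deterministic, polynomial time (Cor. 3) | $\mathrm{poly}(U)\,n^{1-\theta}$, with optimal $\theta=\tilde\Theta(1/\sqrt U)$ |

The last row is attained by a new algorithm, BALSAM, and its optimality assumes that Learning With Errors (LWE) is exponentially hard. The second row is unconditional. We then show that an efficient derandomization would learn DNF formulas, and close with related work.

## 2 Problem Setting

There are $K\ge2$ tasks. On round $t$ the learner sees inputs $\mathbf x_{1,t},\dots,\mathbf x_{K,t}$ in the unit ball of $\mathbb R^d$. It predicts labels $\hat y_{i,t}\in\{\pm1\}$, chooses a task $J_t$, and is told only the true label $y_{J_t,t}$. We write $Z_{i,t}=1$ if $i=J_t$ and $Z_{i,t}=0$ otherwise. The number of wrong predictions, out of all $Kn$, is denoted by $M$.

Let $U\ge1$ be an integer. The hinge loss of vectors $\mathbf u_1,\dots,\mathbf u_K$ of norm at most $U$ is
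$$L=\sum_{i,t}(1-y_{i,t}\mathbf u_i^\top\mathbf x_{i,t})_+ .$$
A sequence is *$U$-separable* if some such vectors have $L=0$. On these sequences, Theorem 1 of [7], with $b=1/2$, a uniform prior and plain updates, gives $\mathbb E[M]\le K^2U^2$.

In statements about running time, $K$ is fixed, $d=U$, and input coordinates are ratios of $U$-bit integers. The *running time* is the worst-case number of bit operations over all $n$ rounds. It includes reading the inputs, so it is at least $nU$. The learner's program may depend on $K$, $U$ and $n$, and its length counts towards the time. Our lower bounds therefore also apply to a randomized learner whose seed is fixed and public.

## 3 BALSAM: BALanced Shared Annotator Mechanism

Each task runs a Perceptron, which makes few mistakes on the inputs that are annotated. Random sampling transfers this guarantee to the remaining inputs. Without it, we must make the annotated inputs representative by other means.

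A separator $\mathbf u_i$ disagrees with a prediction exactly when the signed input $\mathbf z_{i,t}=\hat y_{i,t}\mathbf x_{i,t}$ lies on its negative side. Signed inputs are known without any label, so we can balance them. Each task receives a score, which is large when signed inputs similar to the current one have had less than their share of annotations. The highest score is queried. The pseudo-code is in Fig. 1.

> **Initialize:** $\mathbf w_i=\mathbf 0$ for $i=1,\dots,K$.
>
> **For** $t=1,\dots,n$:
>
> 1. Predict $\hat y_{i,t}=\mathrm{sign}(\mathbf w_i^\top\mathbf x_{i,t})$, with $\mathrm{sign}(0)=1$, and set $\mathbf z_{i,t}=\hat y_{i,t}\mathbf x_{i,t}$.
> 2. Compute the scores $\displaystyle\psi_{i,t}=\sum_{\tau<t}\frac{1-KZ_{i,\tau}}{2-\mathbf z_{i,\tau}^\top\mathbf z_{i,t}}$.
> 3. Query $J_t=\arg\max_i\psi_{i,t}$, breaking ties by index.
> 4. If $\hat y_{J_t,t}\ne y_{J_t,t}$, add $y_{J_t,t}\mathbf x_{J_t,t}$ to $\mathbf w_{J_t}$.

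Figure 1: BALSAM.

The algorithm has no parameters. It uses $O(Kn^2d)$ arithmetic operations on numbers of polynomial length, and it can be kernelized.

## 4 Analysis

The first theorem holds on every sequence, separable or not.

**Theorem 1** *For all vectors $\mathbf u_i$ of norm at most $U$, with hinge loss $L$, BALSAM satisfies*
$$M\le35\,Kn\left(\frac{KU^2+3L}{n}\right)^{1/(5\sqrt U)} .$$

The proof is in Appendix A.1. On separable data the error rate $M/(Kn)$ is at most $\varepsilon$ once $n\ge KU^2(35/\varepsilon)^{5\sqrt U}$. SHAMPO needs only $KU^2/\varepsilon$ rounds. To show that this gap is inherent we use the LWE problem [19].

**Assumption (exponential LWE)** *There are constants $C,c>0$ with the following property. For every large $k$ there are a modulus $20\le q\le k^C$ and a distribution $\chi$ on $\mathbb Z$, with $\Pr_{e\sim\chi}[|e|>q/10]\le2^{-k}$, such that no circuit of size $2^{ck}$ distinguishes the following with advantage $1/4$:*

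- *samples $(\mathbf a,\mathbf a^\top\mathbf s+e\bmod q)$, with one uniform $\mathbf s\in\mathbb Z_q^k$, and independent uniform $\mathbf a$ and $e\sim\chi$ for each sample;*
- *independent uniform samples from $\mathbb Z_q^{k+1}$.*

A standard candidate is $q\approx k^2$ with Gaussian noise of width $k$, for which all known attacks take time $2^{\Omega(k)}$.

**Theorem 2** *Assume exponential LWE and fix $K\ge2$. There is $c_1>0$ such that, for all large $U$ and all $n$, every deterministic learner with running time at most $2^{c_1\sqrt U/\log U}$ makes more than $Kn/\sqrt U$ mistakes on some $U$-separable sequence.*

The proof is in Appendix A.2. The two theorems match up to logarithmic factors in the exponent.

**Corollary 3** *Assume exponential LWE, fix $K\ge2$, and consider deterministic learners on $U$-separable sequences.*

*(a) The least running time, over all horizons, that guarantees error rate at most $1/\sqrt U$ lies between $2^{\Omega(\sqrt U/\log U)}$ and $2^{O(\sqrt U\log U)}$.*

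*(b) In time $\mathrm{poly}(n,U)$, a bound $M\le\mathrm{poly}(U)\,n^{1-\theta(U)}$ is achievable with $\theta(U)=1/(5\sqrt U)$, and only with $\theta(U)=O(\log^2U/\sqrt U)$.*

Part (a) and the achievability in (b) follow directly from Thms. 1 and 2. For the rest of (b), such a bound gives error rate $1/\sqrt U$ at some $n=\lceil U^{O(1/\theta)}\rceil$. Thm. 2 then forces $\theta^{-1}\log U=\Omega(\sqrt U/\log U)$.

Over polynomial horizons, far more mistakes can be forced.

**Theorem 4** *Assume exponential LWE, and fix $K\ge2$, $\varepsilon\in(0,1)$ and a polynomial $p$. For all large $U$ and all $n$, every deterministic learner with running time at most $p(U)$ makes at least $(K-1-\varepsilon)n$ mistakes on some $U$-separable sequence.*

The proof is in Appendix A.3. The constant $K-1$ is optimal: a learner that gives every label to one Perceptron, and abandons the other tasks, makes at most $(K-1)n+U^2$ mistakes. Take $n=U^{100}$, for example. No efficient deterministic learner improves on this trivial guarantee by a constant fraction, while SHAMPO makes $O(n^{0.02})$ mistakes.

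These results are compatible with $\mathrm P=\mathrm{BPP}$. A learner cannot try all seeds of a pseudorandom generator, because different seeds ask for different labels.

The last theorem of this section removes the limit on computation. Let $M^*(n)$ be the best worst-case number of mistakes of a deterministic learner on $U$-separable sequences of known length $n$, with no restriction on time or dimension.

**Theorem 5** *For all $K\ge2$ and $U\ge1$,*
$$(K-1)^2\left\lfloor\frac{(U-1)^2}{4}\right\rfloor\le\liminf_{n\to\infty}\frac{M^*(n)}{\ln n}\le\limsup_{n\to\infty}\frac{M^*(n)}{\ln n}\le\frac{K(K+1)U^2}{4}.$$

The proof is in Appendix A.4. The ratio of the two ends tends to one as $K$ and $U$ grow. For $U\ge3$, no deterministic rule has a finite mistake bound. Still, the information lost by giving up the coin costs only a factor of order $\ln n$. The rest of the loss in Thms. 2 and 4 is computational.

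## 5 From Multi-task to DNF Learning

A deterministic query rule compares inputs: offered two, it selects one. If the rule has a good mistake bound, its comparisons suffice to learn unions of halfspaces.

Let $\mathcal X$ be a set of inputs. Let $\mathbf u_0,\dots,\mathbf u_m$ have norm at most $U$, with $|\mathbf u_j^\top\mathbf x|\ge1$ and $\mathbf u_0^\top\mathbf x<0$ for all $j$ and all $\mathbf x\in\mathcal X$. Call $\mathbf x$ *positive* if some $\mathbf u_j^\top\mathbf x>0$, and *negative* otherwise.

**Theorem 6** *Suppose a deterministic learner with horizon $n$ and running time $T$ makes fewer than $n/(m+1)$ mistakes on every $U$-separable sequence. Then the positive set can be learned from labeled i.i.d. examples, under any distribution on $\mathcal X$, to expected error $\varepsilon$ in time $\mathrm{poly}(T,1/\varepsilon)$.*

**Proof:** To offer a pair $(\mathbf x,\mathbf x')$, simulate the learner's next round with $\mathbf x$ in task 1 and $\mathbf x'$ in all other tasks. The first member is *selected* if task 1 is queried, and the second otherwise. The pair is *bad* if the selected member is negative and the other is positive. To *feed* a bad pair is to play that round and answer $-1$.

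Fewer than $n$ pairs can ever be fed. Indeed, for each $j$ the answers agree with labeling all tasks by $\mathbf u_j$. Each round contains a prediction on a positive point, which is wrong under $\mathbf u_0$ if it is $+1$, and under some $\mathbf u_j$ if it is $-1$. After $n$ rounds some labeling would give at least $n/(m+1)$ mistakes.

Say that $\mathbf x$ *beats* $\mathbf x'$ if the first member of $(\mathbf x,\mathbf x')$ and the second member of $(\mathbf x',\mathbf x)$ are selected. This relation is asymmetric. Run $R=\lceil2n/\varepsilon\rceil$ stages, each on $S+1$ fresh examples, where $S=\lceil2/\varepsilon\rceil$. The hypothesis of a stage accepts a point if, in the learner's current state, it beats every negative point among the first $S$ examples. The stage ends by feeding one bad pair from its $S+1$ examples, if there is one.

Test the hypothesis on the last example. A false negative exhibits a bad pair. A false positive means that the last example is negative and beats all the other negative examples. At most one of the $S+1$ examples has this property, so by symmetry this has probability at most $1/(S+1)$. The hypothesis of a uniformly random stage thus has expected error at most $n/R+1/(S+1)\le\varepsilon$. ∎

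**Corollary 7** *Suppose that for some fixed $K\ge2$ and $\theta>0$, a deterministic learner runs in time $\mathrm{poly}(n,U)$ and makes at most $\mathrm{poly}(U)\,n^{1-\theta}$ mistakes on $U$-separable sequences. Then DNF formulas are PAC learnable in polynomial time.*

To see this, map $\mathbf b\in\{\pm1\}^v$ to $(\mathbf b,1)/(v+1)$. For a term with $w$ literals, the sum of the literals minus $(w-1)$ is $1$ if the term holds and at most $-1$ otherwise. So the terms, and the constant $-1$, are given by vectors of norm at most $U=(v+1)^2$. For a formula with $m$ terms, Thm. 6 applies at some $n=\mathrm{poly}(v,m)$.

Such a learner is therefore also ruled out by the random SAT assumption of [9], and by the local pseudorandom generator assumption of [10].

## 6 Related Work and Conclusion

SHAMPO [7] builds on randomized selective sampling [4]. We know of no earlier worst-case upper or lower bounds specific to deterministic learners with a shared annotator.

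The closest work is that of Chase and Mehalel [5] on apple tasting, where a label is revealed only after a positive prediction. They show that determinism costs a factor $\sqrt{\log n}$ in the worst case. Their learner enumerates the experts of [1], of which there are $n^{O(U^2)}$ in our setting. The upper bound in Thm. 5 borrows their idea of raising the weight of experts that disagree with the learner, and reduces the number of experts using passive-aggressive updates [8]. The game in our lower bound resembles Spencer's tenure game [22]. Filmus et al. [11] study the price of determinism for bandit feedback without computational limits, and Li [17] separates deterministic from randomized learners by their oracle calls. Outside learning, Ilango et al. [12] use cryptography to rule out derandomizing range avoidance.

BALSAM combines greedy vector balancing [21, 6] with the kernel of [20]. Its analysis uses Chebyshev polynomials as in [15, 14, 2]. Exponents of square-root type also arise in learning intersections of halfspaces [15, 18]. Writing lattice decryption with quadratic thresholds is due to Klivans and Sherstov [16], and covering many bands with one polynomial is due to Tiegel [23, 24]. The binary expansion of the secret comes from [3]. Those hardness results need either noisy labels or many halfspaces. In ours each task is a single noiseless halfspace, and the hardness comes from the adversary's ability to rerun the query rule. Cor. 7 parallels the reduction from DNF learning to reliable learning in [13].

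In summary, the coin in SHAMPO saves a logarithmic factor in information and, under LWE, a factor exponential in $\tilde\Theta(\sqrt U)$ in time. Three questions remain open:

- Can the $\log^2U$ gap in Cor. 3 be closed?
- Does Thm. 4 hold when $K$ grows with $U$?
- Which distributional assumptions explain the empirical success of the smallest-margin rule?

## A Supplementary Material

### A.1 Proof of Thm. 1

Let $A=KU^2+3L$. We may assume $A<n$, since $M\le Kn$. Put $r_{i,t}=\mathbf u_i^\top\mathbf z_{i,t}/U\in[-1,1]$.

**Annotated inputs.** Suppose task $i$ makes $m_i$ updates and contributes $L_i$ to the hinge loss. Its final weight vector satisfies
$$m_i-L_i\le\mathbf u_i^\top\mathbf w_i\le U\sqrt{m_i}\le(U^2+m_i)/2,$$
so $m_i\le U^2+2L_i$. If $r_{J_t,t}<0$, then either there is an update or the annotated example has hinge loss above $1$. Hence $r_{J_t,t}<0$ on at most $A$ rounds.

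**Balance.** Let $\phi(\mathbf z)=(2^{-(j+1)/2}\mathbf z^{\otimes j})_{j\ge0}$. Then $\langle\phi(\mathbf z),\phi(\mathbf z')\rangle=1/(2-\mathbf z^\top\mathbf z')$, and $\|\phi(\mathbf z)\|\le1$ on the unit ball. Define
$$\mathbf v_{i,t}=\sum_{\tau\le t}(1-KZ_{i,\tau})\phi(\mathbf z_{i,\tau}),$$
so that $\psi_{i,t}=\langle\mathbf v_{i,t-1},\phi(\mathbf z_{i,t})\rangle$. By the choice of $J_t$, round $t$ increases $\sum_i\|\mathbf v_{i,t}\|^2$ by at most
$$2\Big(\sum_i\psi_{i,t}-K\psi_{J_t,t}\Big)+(K-1)+(K-1)^2\le K^2.$$
Cauchy–Schwarz gives $\sum_i\|\mathbf v_{i,n}\|\le K^{3/2}\sqrt n$.

**A test function.** Let $T_m$ be the Chebyshev polynomial of degree $m=\lfloor\ln(n/A)/\ln64\rfloor$, and write
$$P(r)=1+T_m(1-2r)=\sum_j\beta_jr^j.$$
Recall that $|T_m|\le1$ on $[-1,1]$, and that $\frac12(x+\sqrt{x^2-1})^m\le T_m(x)\le(2x)^m$ for $x\ge1$. Therefore:

- $0\le P\le2$ on $[0,1]$;
- $0\le P\le2\cdot8^m$ on $[-1,0]$;
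- $P(r)\ge\frac12(1+\sqrt{2/U})^m\ge\frac12e^{0.88m/\sqrt U}$ for $r\le-1/(2U)$.

The last inequality uses concavity of the logarithm and $\ln(1+\sqrt2)>0.88$.

All roots of $T_m(1-2r)$ are positive, so its coefficients alternate in sign. Hence
$$\sum_j|\beta_j|2^{j/2}\le1+T_m(1+2\sqrt2)\le2\cdot8^m.$$
The vector $\mathbf f_i=(\beta_j2^{(j+1)/2}(\mathbf u_i/U)^{\otimes j})_j$ thus has norm at most $3\cdot8^m$, and $\langle\mathbf f_i,\phi(\mathbf z_{i,t})\rangle=P(r_{i,t})$.

**Conclusion.** Since $8^m\le\sqrt{n/A}$ and $K\le A<n$,
$$\sum_{i,t}P(r_{i,t})=K\sum_tP(r_{J_t,t})+\sum_i\langle\mathbf f_i,\mathbf v_{i,n}\rangle\le K(2n+2\cdot8^mA)+3\cdot8^mK^{3/2}\sqrt n\le7Kn.$$
At most $2L$ examples have $y_{i,t}\mathbf u_i^\top\mathbf x_{i,t}<1/2$. A mistake on any other example has $r_{i,t}\le-1/(2U)$. Using $0.88/\ln64>1/5$, we obtain
$$M\le2L+14Kn\,e^{-0.88m/\sqrt U}\le2L+14e^{0.88}Kn\,(A/n)^{1/(5\sqrt U)}.$$
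Finally, $14e^{0.88}<34$ and $2L\le A\le n(A/n)^{1/(5\sqrt U)}$. ∎

### A.2 Proof of Thm. 2

**Ciphertexts as inputs.** An *encryption* of $b\in\{\pm1\}$ is a pair $\omega=(\mathbf a,a_0)$ obtained from an LWE sample by adding $\lfloor q/2\rfloor$ to its last entry, modulo $q$, if $b=-1$. It is *clean* if its noise satisfies $|e|\le q/10$. Residues are taken in $\{0,\dots,q-1\}$. Put
$$\lambda=\lceil C\log_2k\rceil,\qquad D=k\lambda,\qquad N=2D+1,\qquad U_0=17N^2,\qquad I=\{-D,\dots,1\}.$$

Let $\boldsymbol\sigma\in\{0,1\}^D$ list the binary digits of the entries of $\mathbf s$. Let $\tilde{\mathbf a}\in[0,1)^D$ list the corresponding numbers $(2^ha_l\bmod q)/q$, for $1\le l\le k$ and $0\le h<\lambda$. Then
$$\zeta(\omega)=a_0/q-\boldsymbol\sigma^\top\tilde{\mathbf a}\in(-D,1)$$
is congruent to $(a_0-\mathbf a^\top\mathbf s)/q$ modulo $1$. For a clean encryption of $+1$, it is within $1/8$ of a unique $j\in I$, which we call the *band* of $\omega$. For a clean encryption of $-1$, its distance from every integer is at least $\frac12-\frac1{10}-\frac1{2q}\ge\frac38$.

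So for clean $\omega$, the function $g_j(\omega)=\frac54-16(\zeta(\omega)-j)^2$ is at least $1$ if $\omega$ encrypts $+1$ and has band $j$. Otherwise it is at most $-1$.

To make $g_j$ linear, define in $\mathbb R^N$
$$\mathbf v=(\tilde{\mathbf a},\,a_0/q,\,1,\dots,1),\qquad\mathbf w_j=(-\boldsymbol\sigma,\,1,\,-j/D,\dots,-j/D).$$
Both have squared norm at most $N$, and $\mathbf w_j^\top\mathbf v=\zeta-j$. With $\mathbf e$ the last basis vector, set
$$\mathbf x(\omega)=\mathbf v\otimes\mathbf v/N,\qquad\mathbf u_j=N\big(\tfrac54\,\mathbf e\otimes\mathbf e-16\,\mathbf w_j\otimes\mathbf w_j\big).$$
Then $\|\mathbf x(\omega)\|\le1$, $\|\mathbf u_j\|\le U_0$ and $\mathbf u_j^\top\mathbf x(\omega)=g_j(\omega)$.

For $B\subseteq I$ of size $\ell\ge1$, let $\mathbf u_B=-\bigotimes_{j\in B}(-\mathbf u_j)$. It has norm at most $U_0^\ell$. At most one $g_j$ is positive on a clean $\omega$, so
$$\mathbf u_B^\top\mathbf x(\omega)^{\otimes\ell}=-\prod_{j\in B}(-g_j(\omega))\quad\begin{cases}\ge1&\text{if $\omega$ encrypts $+1$ and its band is in $B$,}\\\le-1&\text{otherwise.}\end{cases}\tag{1}$$

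Suppose $U_0^\ell\le U$. The vector $\mathbf x(\omega)^{\otimes\ell}$ has dimension $N^{2\ell}\le U$, and its coordinates have common denominator $(Nq^2)^\ell\le U^{C+1}$. Padded with zeros, it is a legal input for large $k$. It can be computed from $\omega$ in time $\mathrm{poly}(U)$, without knowing $\mathbf s$.

**Rerunning the learner.** Draw $\mathbf s$ and $R=2^{K+2}n$ tuples, each consisting of $K$ encryptions of independent uniform bits $b_1,\dots,b_K$. Go through the tuples in order, keeping a transcript that starts empty.

For each tuple, simulate the learner's next round on the inputs $\mathbf x(\omega_i)^{\otimes\ell}$, and obtain predictions $\hat y_i$ and a query $J$. *Accept* the tuple if
$$b_J=-1\qquad\text{and}\qquad b_i=-\hat y_i\ \text{ for all }i\ne J.$$
In that case append the round to the transcript, with answer $-1$. Otherwise discard it. Stop after $n$ acceptances.

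**Lemma 8** *There is $c'>0$ such that the following holds for all large $k$. If $U_0^\ell\le U$ and the learner has running time $T\le2^{c'k}$, then with probability at least $1/3$ all $KR$ encryptions are clean and $n$ tuples are accepted.*

**Proof:** Given the LWE samples and the bits, the procedure does not use $\mathbf s$. Since $T\ge nU$ and $K$ is fixed, it is a randomized circuit of size $T^{O(1)}$. This is at most $2^{ck}$ when $c'$ is small enough.

Run it on uniform samples instead. The ciphertexts are then independent of the bits, so each tuple is accepted with probability exactly $2^{-K}$, whatever the past. By Markov's inequality, $n$ acceptances occur within $R$ tuples with probability at least $3/4$. On LWE samples this probability must exceed $1/2$, since otherwise fixing the circuit's coins would contradict the assumption. The probability that some encryption is not clean is at most $KR2^{-k}=o(1)$. ∎

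On this event every queried input encrypts $-1$. By (1), for **every** $B\subseteq I$ of size $\ell$, labeling all tasks by $\mathbf u_B$ gives a $U$-separable sequence on which the learner produces exactly this transcript.

**Completing the proof.** Take $\ell=1$ and the largest $k$ with $U_0\le U$. Then $k=\Omega(\sqrt U/\log U)$, so Lemma 8 applies for a suitable $c_1$. Fix an outcome in its event.

Consider the $(K-1)n$ predictions that are not queried. If the encrypted bit is $-1$, the prediction is $+1$, and it is wrong under every $\mathbf u_j$. If the bit is $+1$, the prediction is $-1$, and it is wrong under $\mathbf u_j$ when $j$ is the band. Since $|I|\le N<\sqrt U/4$, some $\mathbf u_j$ gives more than $4(K-1)n/\sqrt U\ge Kn/\sqrt U$ mistakes. ∎

### A.3 Proof of Thm. 4

We use the same construction, with a set $B$ that contains the bands of almost all encryptions of $+1$. Put
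$$\delta=\frac{\varepsilon}{4K2^{K+2}},\qquad w=\lambda\sqrt{\tfrac k2\ln\tfrac2\delta},\qquad\ell=\lceil2w\rceil+5.$$
Let $k$ be the largest integer with $U_0^\ell\le U$. Since $\ell\ln U_0=O(\sqrt k\log^2k)$, maximality gives $\ln U=o(k)$. Thus $p(U)\le2^{c'k}$ and $\ell\le|I|$ for large $U$, and Lemma 8 applies.

Given $\mathbf s$, the quantity $\boldsymbol\sigma^\top\tilde{\mathbf a}$ is a sum of $k$ independent terms in $[0,\lambda]$, one for each entry of $\mathbf a$. Let $\mu$ be its mean. Call an encryption *atypical* if $|\boldsymbol\sigma^\top\tilde{\mathbf a}-\mu|>w$. By Hoeffding's inequality this has probability at most $\delta$.

The expected number of atypical encryptions, among all $KR$, is at most $\varepsilon n/4$. So there are more than $\varepsilon n$ with probability at most $1/4<1/3$. Fix an outcome in the event of Lemma 8 with at most $\varepsilon n$ atypical encryptions.

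The band $j$ of a typical clean encryption of $+1$ satisfies $|j+\mu|\le w+2$. At most $\ell$ integers do so. Choose $B\subseteq I$ of size $\ell$ containing all those that lie in $I$. By (1), $\mathbf u_B$ labels every typical encryption by its bit. Every unqueried prediction is the negation of that bit, so at least $(K-1)n-\varepsilon n$ predictions are wrong. ∎

### A.4 Proof of Thm. 5

**Upper bound.** Fix $\eta\in(0,1)$. An *expert* for a task is specified by a string of $\lceil U^2/\eta^2\rceil$ signs and a set of at most $U^2/(2-\eta)^2$ rounds. It keeps a vector $\mathbf w$, initially zero. On input $\mathbf x$ it computes $p=\mathbf w^\top\mathbf x$ and outputs a label $y$ as follows.

- If $|p|<1-\eta$, then $y$ is its next unused sign, or $+1$ if none is left.
- Otherwise, if the round is in its set, then $y=-\mathrm{sign}(p)$.
- Otherwise $y=\mathrm{sign}(p)$.

In the first two cases it adds $\tau y\mathbf x$ to $\mathbf w$, where $\tau=1-yp>0$.

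If $y\mathbf u^\top\mathbf x\ge1$, such an update decreases $\|\mathbf w-\mathbf u\|^2$ by at least $2\tau(1-yp)-\tau^2=\tau^2$. We have $\tau>\eta$ in the first case and $\tau\ge2-\eta$ in the second. So following the true labels of a $U$-separable task never exceeds either allowance, and some expert is always right. The number $E$ of experts per task satisfies
$$\ln E\le\frac{U^2}{(2-\eta)^2}\ln(n+1)+\lceil U^2/\eta^2\rceil.$$

Give each of the $KE$ experts weight $1$. On each round predict by weighted majority in each task, and let $\mu_i$ be the weight of the dissenting experts of task $i$. Query a task $J$ with the largest $\mu_i$. Multiply the weights of all dissenters, in all tasks, by $1+1/K$. Then delete the experts of task $J$ that were wrong.

The multiplication adds at most $\mu_J$ to the total weight. The deletion removes either the dissenters or the majority of task $J$, hence at least $\mu_J$. So the total never exceeds $KE$. If task $i$ has $M_i$ mistakes, its correct expert has weight $(1+1/K)^{M_i}$. Thus $M\le K(K+1)\ln(KE)$. Let $n\to\infty$ and then $\eta\to0$.

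**Lower bound.** Let $m=\lfloor(U-1)^2/4\rfloor$, and assume $m\ge1$. Put $\alpha^2=1/(1+2\sqrt m)$ and $\beta^2=1-\alpha^2$. A *token* is an input $\alpha\mathbf e_0+\beta\mathbf e_j$ with $j\ge1$. For a set $F$ of at most $m$ indices, the vector
$$-\frac1\alpha\mathbf e_0+\frac2\beta\sum_{j\in F}\mathbf e_j$$
has inner product $+1$ with the tokens of $F$ and $-1$ with all others. Its norm is at most $1+2\sqrt m\le U$.

In a *tournament*, the adversary presents one token per task on each round and answers $-1$. The queried token is discarded. The *level* of a surviving token is the number of times it has been presented. Fresh tokens, of level $0$, are always available.

**Lemma 9** *Fix $K$ and $\varepsilon>0$. For $W\ge2$, the adversary can obtain, within $O(W\ln W)$ rounds, one surviving token per task, with levels $h_1^*,\dots,h_K^*$ satisfying*
$$\sum_i(h_i^*+1)\ge\frac{(K-1)^2\ln W}{1+\varepsilon}.$$

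**Proof:** Let $H=\lceil K^2\ln W\rceil$. If a token reaches level $H$ we are done, so assume none does.

Let $N_{i,h}$ be the number of surviving tokens of task $i$ at level $h$, for $1\le h\le H$. With $\rho=1+\varepsilon/K$, define prices $\pi_i(h)=W\rho^{-N_{i,h}}$ and $\pi_i(0)=0$, and the potential
$$\Psi=\sum_{i=1}^K\sum_{h=1}^H\ \sum_{0\le l<N_{i,h}}W\rho^{-l}=O(W\ln W).$$
Adding a token of task $i$ at level $h$ raises $\Psi$ by $\pi_i(h)$, and removing one lowers it by $\rho\pi_i(h)$. So if tokens of levels $h_1,\dots,h_K$ are presented and task $j$ is queried, $\Psi$ changes by
$$\sum_{i\ne j}\pi_i(h_i+1)-\rho\sum_i\pi_i(h_i).\tag{2}$$
The adversary presents any available tokens for which (2) is at least $1$ for every $j$. After $O(W\ln W)$ rounds no such choice remains. We examine the prices at that moment.

Let $h_i^*$ be the least $h\ge0$ with $N_{i,h+1}=0$. Levels $0,\dots,h_i^*$ are available, and $\pi_i(h_i^*+1)=W$. For $\xi\in(0,W)$, let $h_i(\xi)\le h_i^*$ be the least $h$ with $\pi_i(h+1)>\xi$. Then $\pi_i(h_i(\xi))\le\xi$. Put
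$$\Delta_i(\xi)=\pi_i(h_i(\xi)+1)-\pi_i(h_i(\xi))>0.$$
The set where $h_i(\xi)=h$ is contained in $[\pi_i(h),\pi_i(h+1))$, so
$$\int_0^W\frac{d\xi}{\Delta_i(\xi)}\le h_i^*+1.$$

For each $\xi$, some $j$ makes (2) smaller than $1$ at the levels $h_i(\xi)$. Rearranging gives
$$\sum_{i\ne j}\Delta_i(\xi)<1+\xi+(\rho-1)K\xi=1+(1+\varepsilon)\xi.$$
By Cauchy–Schwarz,
$$\sum_i\frac1{\Delta_i(\xi)}\ge\frac{(K-1)^2}{1+(1+\varepsilon)\xi}.$$
Integrating over $(0,W)$ proves the lemma. ∎

Take $W=n/\ln^3n$ and
$$G=m\left(\frac{(K-1)^2\ln W}{1+\varepsilon}-K\right).$$
Play $m+\lceil G\rceil$ tournaments on disjoint sets of tokens. This takes $O(W\ln^2W)\le n$ rounds for large $n$. Fill the remaining rounds with fresh negative tokens.

If at least $G$ tournaments contain a prediction $+1$, label every token $-1$. Otherwise, $m$ tournaments contain only predictions $-1$. In that case label $+1$ the tokens that Lemma 9 provides in these tournaments, at most $m$ per task, and label all others $-1$.

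In both cases the sequence is $U$-separable and agrees with every answer given. The deterministic learner therefore behaves on it as simulated, and makes at least $G$ mistakes. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
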